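# The Worst-Case Exponent of Gauss–Southwell Relaxation on Diagonally Dominant Systems with Localized Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss–Southwell relaxation is a standard way to compute localized vectors on networks, and its error is often observed to follow that of the best sparse approximation. We determine how far this is true for systems $(I-B)x=b$ with $\|B\|_1\le\theta<1$ and arbitrary signs. Errors are measured in the 1-norm, and all bounds are independent of the dimension and the degrees. For $\theta<1/2$, the method converges geometrically to within a constant factor of the best $k$-term error, for every $k$ at once. For $\theta>1/2$, it saturates: if the best $k$-term error decays with exponent $\alpha$, then the worst-case exponent of the method is exactly
$$\min\Big\{\alpha,\ \frac{\log(1/\theta)}{\log(2\theta)}\Big\}.$$
Saturation occurs on PageRank systems whose solutions have a bounded number of non-zeros, provided the right-hand side may have both signs. We also give an output-sensitive bound for the Gauss–Southwell algorithm for the matrix exponential, and a shrinkage variant that does not saturate for any $\theta<1$.

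## 1 Introduction

Greedy coordinate relaxation underlies local algorithms for seeded PageRank [1, 2], for tracking PageRank as a graph changes [17], and for columns of the matrix exponential [7]. Each of these solves a system
$$(I-B)x=b$$
by repeatedly correcting a coordinate with a large residual. Choosing the largest residual gives the Gauss–Southwell method. Every strictly column diagonally dominant system takes this form, with $\|B\|_1<1$, once the unknowns are scaled by the diagonal.

Let $\sigma_k(x)$ be the 1-norm of what remains after the $k$ largest-magnitude entries of $x$ are deleted. After $l$ steps from zero, the iterate has at most $l$ non-zeros, so its error is at least $\sigma_l(x)$. Gleich and Kloster [7] sought algorithms whose work is governed by the number of large entries of the answer, and their Figure 2 shows Gauss–Southwell staying close to this optimal curve. We ask whether it must. Does a localized solution, with no assumption on the structure of the graph, make the method fast?

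### 1.1 Previous work

The analysis in [7] compares the largest residual with the average non-zero residual. For the exponential of a stochastic matrix with maximum degree $d$, it gives error $O(l^{-1/(2d)})$, with improvements for power-law degrees. Gleich, Kloster and Nassar [8] adapt the argument to PageRank. These bounds derive localization from the degrees, and they do not improve when the solution happens to be more localized. The usual geometric rates for Gauss–Southwell, such as those in [16], deteriorate with the dimension.

For positive definite matrices with unit diagonal, the method is matching pursuit. Gribonval and Vandergheynst [10] prove geometric convergence under Tropp's exact recovery condition [18], which prevents any coordinate outside the support from being selected. That condition holds when $B$ is symmetric and $\|B\|_1<1/2$. Livshitz [13] obtains optimal algebraic rates when $B$ is symmetric and $\|B\|_1<1/3$. Luo and Spindler [15] give algebraic upper bounds under sparse eigenvalue conditions. For unrestricted dictionaries, even two-term signals can converge slowly [14], and Klusowski and Siegel [11] determine the sharp exponent for summable coefficients.

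Algorithms that attain best $k$-term rates more generally use an extra mechanism, such as coarsening [3], Galerkin solves [6], or thresholding [12]. We know of no earlier result that identifies which rates plain relaxation attains on diagonally dominant systems.

### 1.2 Our contributions

Suppose $\|B\|_1\le\theta<1$ and the method starts from zero. Our main result is that its behavior changes at $\theta=1/2$, and that above this threshold it is governed by
$$\alpha^*=\frac{\log(1/\theta)}{\log(2\theta)}.$$

- For $\theta<1/2$, the error after $l$ steps is at most $C\sigma_k(x)+C\|b\|_1e^{-l/(Ck)}$ for every $k\ge1$, where $C$ depends only on $\theta$ (Theorem 6).
- If $\sigma_k(x)=O(k^{-\alpha})$, the error is $O(l^{-\alpha})$ when $\theta\le1/2$ or $\alpha<\alpha^*$. It is $O(l^{-\alpha^*})$ when $\theta>1/2$ and $\alpha>\alpha^*$ (Theorem 8).
- For $\theta>1/2$, no exponent above $\alpha^*$ holds uniformly in the dimension. This is so even when $x$ has boundedly many non-zeros, $B/\theta$ is the walk matrix of a digraph of bounded out-degree, and ties are broken favorably (Theorem 11).

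On a $d$-ary tree, the best $l$-term error of seeded PageRank decays with exponent $\log(1/\theta)/\log d$. So in the worst case, a sparse solution makes Gauss–Southwell behave as if the graph had branching number $2\theta$, whatever its actual degrees are.

The results extend to rules that choose any residual within a factor $\beta$ of the largest. The number $2$ is then replaced by $1+1/\beta$.

| $\theta$ | 0.5 | 0.6 | 0.85 | 0.99 |
|---|---|---|---|---|
| $\alpha^*$, largest residual | $\infty$ | 2.80 | 0.306 | 0.0147 |
| $\alpha^*$, $\beta=1/2$ | 1.71 | 0.869 | 0.174 | 0.0092 |

At the usual PageRank parameter $0.85$, a solution with constantly many non-zeros can therefore require $\Omega(\varepsilon^{-3.26})$ steps to reach error $\varepsilon$. The variant in Section 3.3 needs $O(\log(1/\varepsilon))$.

Saturation requires mixed signs, which arise from signed data or from warm starts. It does not occur for nonnegative data and a zero start (Section 4.2).

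Section 2 fixes the setting, and Section 3 describes the algorithms. Sections 4 and 5 prove the upper and lower bounds.

## 2 Background

Absolute values, inequalities, minima and maxima of vectors are taken entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_i$ for the $i$th unit vector.

### 2.1 Fixed-Point Problems

Our upper bounds do not use linearity. Let $F:\mathbb R^n\to\mathbb R^n$ satisfy
$$|F(u)-F(u')|\le K|u-u'|\quad\text{for all }u,u', \tag{1}$$
where $K\ge0$ has spectral radius $\rho(K)<1$. For a linear system, $F(u)=Bu+b$ and $K=|B|$. The same $K$ works if each coordinate of $Bu+b$ is then clipped or soft-thresholded.

Put $\psi^T=\mathbf 1^T(I-K)^{-1}$. Then
$$\psi\ge\mathbf 1,\qquad \psi^T(I-K)=\mathbf 1^T,\qquad \|\psi\|_\infty=\|(I-K)^{-1}\|_1 .$$
The map $F$ is a contraction in the norm $\psi^T|\cdot|$. We denote its fixed point by $x$.

### 2.2 Measuring Localization

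A vector $a$ is **$(M,\alpha)$-localized**, for $M,\alpha>0$, if $\sigma_k(a)\le M(k+1)^{-\alpha}$ for all $k\ge0$. It is convenient to encode the numbers $\sigma_k(a)$ in the function
$$H_a(s)=\sum_v\min(|a_v|,s).$$
The next two lemmas are routine, and their proofs are in the appendix.

**Lemma 1.** For all $k\ge0$ and $s\ge0$, we have $H_a(s)\le ks+\sigma_k(a)$. If $a$ is $(M,\alpha)$-localized and $\nu=\alpha/(1+\alpha)$, then $H_a(s)\le2M\min\{1,(s/M)^\nu\}$.

**Lemma 2.** Let $\alpha,\beta,C>0$ and $\nu=\alpha/(1+\alpha)$. Suppose nonnegative sequences satisfy $\Psi_{l+1}\le\Psi_l-\beta\tau_l$ and $\Psi_l\le C\tau_l^\nu$ for all $l\ge0$. Then $\Psi_l\le C^{1+\alpha}(\alpha/(\beta l))^\alpha$ for $l\ge1$.

## 3 Algorithms

### 3.1 Gauss–Southwell Relaxation

Fix $\beta\in(0,1]$ and a starting vector $u^{(0)}$. Step $l$ is as follows.

1. Let $r^{(l)}=F(u^{(l)})-u^{(l)}$ and $\tau_l=\|r^{(l)}\|_\infty$.
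2. Choose an index $i=i_l$ with $|r^{(l)}_i|\ge\beta\tau_l$.
3. Set $u^{(l+1)}=u^{(l)}+r_i^{(l)}\mathbf e_i$.

Gauss–Southwell is the case $\beta=1$. For a linear system, each step reads one column of $B$. Throughout, we write
$$\gamma=1+1/\beta,\qquad z^{(l)}=|u^{(l)}-x|,\qquad a=z^{(0)}.$$
For a zero start, $a=|x|$. For a warm start, it is the required correction that should be localized.

### 3.2 Weighting the Residual

We track $\Psi_l=\psi^T|r^{(l)}|$. This generalizes the weighted residual used as a stopping criterion in [7].

**Lemma 3.** For every $l$, with $i=i_l$,
$$z^{(l)}\le\tau_l\mathbf 1+Kz^{(l)},\qquad z_i^{(l+1)}\le(Kz^{(l)})_i,\qquad \beta\tau_l\le z_i^{(l)}+z_i^{(l+1)}. \tag{2}$$
Moreover,
$$\|z^{(l)}\|_1\le\Psi_l\le2\psi^T\min(z^{(l)},\tau_l),\qquad \Psi_{l+1}\le\Psi_l-\beta\tau_l. \tag{3}$$

*Proof.* Drop the index $l$. Since $r=(F(u)-F(x))-(u-x)$, condition (1) gives
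$$z-Kz\le|r|\le z+Kz.$$
The left inequality proves the first claim in (2). Multiplying it by $\psi^T$ gives $\|z\|_1\le\Psi$. The new value of coordinate $i$ is $F_i(u)$, which lies within $(Kz)_i$ of $x_i$ and at distance at least $\beta\tau$ from $u_i$. This proves the rest of (2).

The two displayed inequalities also give $|r|+z-Kz\le2\min(z,\tau)$. Multiplying by $\psi^T$ yields the upper bound on $\Psi$. Finally,
$$r^{(l+1)}=(r-r_i\mathbf e_i)+F(u^{(l+1)})-F(u),$$
so $|r^{(l+1)}|\le|r|-|r_i|(I-K)\mathbf e_i$. Hence $\Psi$ decreases by at least $|r_i|$. ∎

By (3), progress can be slow only if the error spreads over many small entries. Section 4 determines how far it can spread.

### 3.3 Relaxation with Shrinkage

We first show that spreading can be prevented, so that saturation is a property of the method and not of the problem. Let $S_\lambda(t)=\operatorname{sign}(t)\max(|t|-\lambda,0)$. Soft-thresholded coordinate updates with a decreasing threshold are a standard device [5], and their connection with PageRank push methods is developed in [4, 9]. The version below needs neither symmetry nor nonnegativity.

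Call coordinate $v$ *settled at level $\lambda$* if $u_v$ lies in the closed interval between $S_{3\lambda}(F_v(u))$ and $S_\lambda(F_v(u))$. Assume $F(0)\neq0$. Start from $u=0$, which is settled at level $\lambda_0=\|F(0)\|_\infty$. Phase $j\ge1$ uses $\lambda=\lambda_j=2^{-j}\lambda_0$ and repeats the following until every coordinate is settled.

1. Choose any unsettled coordinate $v$.
2. If $u_vF_v(u)<0$, set $u_v=0$. Otherwise set $u_v=S_{2\lambda}(F_v(u))$.

**Theorem 4.** Suppose $\|K\|_1\le\theta<1$. At the end of phase $j$, the error and the total number of updates are at most
$$\frac{6H_x(\lambda_j)}{1-\theta}\qquad\text{and}\qquad\frac{24}{1-\theta}\sum_{i=0}^{j-1}\frac{H_x(\lambda_i)}{\lambda_i},$$
respectively.

*Proof.* Suppose all coordinates are settled at level $\lambda$, and let $r=F(u)-u$. Then $|r_v|\le3\lambda$ and $|u_v|+|r_v|=|F_v(u)|$. Combining each of these facts with the triangle inequality gives
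$$|u_v-x_v|+|r_v|\le|F_v(u)-x_v|+2\min(|x_v|,3\lambda).$$
Summing over $v$ and using (1),
$$(1-\theta)\|u-x\|_1+\|r\|_1\le6H_x(\lambda). \tag{4}$$
This is the error bound.

Now consider phase $i+1$, with $\lambda=\lambda_i/2$, and let $Q=\|S_{2\lambda}(F(u))-u\|_1$. At the start of the phase, $S_{2\lambda}(F_v(u))$ lies between $u_v$ and $F_v(u)$. So $Q\le6H_x(\lambda_i)$ by (4). Each update moves $u_v$ toward $S_{2\lambda}(F_v(u))$ without passing it. Because $S_{2\lambda}$ is 1-Lipschitz, an update of length $\delta$ lowers $Q$ by at least $(1-\theta)\delta$. The phase therefore contains at most $12H_x(\lambda_i)/((1-\theta)\lambda_i)$ updates of length at least $\lambda$.

An update that ends at a non-zero value has length at least $\lambda$. To see this, take $F_v(u)>2\lambda$ and $u_v\ge0$, by symmetry. Being unsettled then implies $u_v>F_v(u)-\lambda$ or $u_v<F_v(u)-3\lambda$, while the new value is $F_v(u)-2\lambda$. Every other update erases a non-zero value and can be charged to the update that created it. This at most doubles the count. ∎

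By Lemma 1, for every $\alpha>0$, an $(M,\alpha)$-localized solution is computed to error $\varepsilon$ in $O((M/\varepsilon)^{1/\alpha})$ updates. The constant depends on $\theta$ and $\alpha$. A solution with $k$ non-zeros costs $O(k/(1-\theta))$ updates per phase.

## 4 Analysis

We return to the method of Section 3.1. The idea is to replace its trajectory by one static object, an envelope indexed by the residual level. The envelope is concave in that level, and this lets us compare different levels.

### 4.1 An Envelope for the Error

Fix a run and a horizon $L$, and let $y=\max_{0\le l\le L}z^{(l)}$. For $s\ge0$, consider
$$\mathcal C(s)=\{w:\ 0\le w\le y,\ \ w\le(s/\beta)\mathbf 1+Kw\}.$$
This set is compact and contains $\min(y,s/\beta)$. Since $K\ge0$, it is closed under entrywise maxima. Hence it has a greatest element $E(s)$. The constraints are jointly linear in $(s,w)$, so every entry of $E(s)$ is nonnegative, nondecreasing and concave in $s$. The same is true of
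$$J(s)=KE(s).$$

Say that coordinate $v$ has *grown* if $y_v>a_v$. Put $Y_v=y_v+a_v$ in that case, and $Y_v=a_v$ otherwise. Thus $Y\ge y$.

**Lemma 5.** If $v$ has grown, then for all $s\ge0$,
$$J_v(s)\ge\min(Y_v,s)-\min(a_v,s), \tag{5}$$
$$E_v(s)-J_v(s)\le\min(Y_v,\gamma s)-\min(Y_v,s). \tag{6}$$
If $v$ has not grown, then $E_v(s)-J_v(s)\le\min(a_v,s/\beta)$.

*Proof.* We first show that once the residual has reached a level, the error stays under the corresponding envelope:
$$s\ge\beta\tau_l\quad\Longrightarrow\quad z^{(m)}\le E(s)\ \text{ for all } l\le m\le L. \tag{7}$$
By (2), $z^{(l)}\in\mathcal C(s)$. Suppose $z^{(m)}\le E(s)$ with $m<L$, and let $w=\max(E(s),z^{(m+1)})$. This vector can differ from $E(s)$ only in coordinate $i=i_m$. There, $z^{(m+1)}_i\le(Kz^{(m)})_i\le(Kw)_i$. So $w\in\mathcal C(s)$, which forces $w=E(s)$. This proves (7).

Let $v$ have grown, and let $l$ be the first step that relaxes $v$. By (2), $\beta\tau_l\le a_v+y_v=Y_v$. Some step $m\ge l$ relaxes $v$ and produces $z_v^{(m+1)}=y_v$. By (2) and (7),
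$$y_v\le(Kz^{(m)})_v\le J_v(Y_v).$$
Concavity and monotonicity now give
$$J_v(s)\ge y_v\min(1,s/Y_v).$$
Substituting $y_v=Y_v-a_v$ proves (5). The same bound gives $y_v-J_v(s)\le\max(Y_v-s,0)$. Together with the constraints defining $\mathcal C(s)$, this yields
$$E_v(s)-J_v(s)\le\min\{\max(Y_v-s,0),\ s/\beta\},$$
and the right side equals that of (6).

If $v$ has not grown, then $y_v=a_v$, and the claim follows directly from the constraints. ∎

### 4.2 Convergence below the Threshold

**Theorem 6.** Suppose $\rho(K)<1/\gamma$, and put
$$\chi=\frac2\beta\,\|(I-K)^{-1}\|_1\,\|(I-\gamma K)^{-1}\|_1 .$$
Then for all $k\ge1$ and $l\ge0$,
$$\|u^{(l)}-x\|_1\le\chi\,\sigma_k(a)+\Psi_0\,e^{-l/(\chi k)}.$$
In particular, if $\beta=1$ and $\|K\|_1\le\theta<1/2$, then $\chi\le2/((1-\theta)(1-2\theta))$ and $\Psi_0\le\|r^{(0)}\|_1/(1-\theta)$.

*Proof.* The right side of (6) is at most $\min(Y_v,s)/\beta$. Using (5) for grown coordinates and the last part of Lemma 5 for the others, we obtain
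$$E(s)\le\gamma KE(s)+\beta^{-1}\min(a,s).$$
Since $(I-\gamma K)^{-1}\ge0$, it follows that
$$\min(y,s/\beta)\le E(s)\le\beta^{-1}(I-\gamma K)^{-1}\min(a,s).$$
Take $L\ge l$ and $s=\beta\tau_l$. By (3) and Lemma 1,
$$\Psi_l\le\chi\,(k\beta\tau_l+\sigma_k(a)). \tag{8}$$
Inserting the resulting lower bound on $\beta\tau_l$ into (3) gives
$$\Psi_{l+1}-\chi\sigma_k(a)\le\Big(1-\frac1{\chi k}\Big)\big(\Psi_l-\chi\sigma_k(a)\big).$$
Iterating completes the proof. ∎

**Nonnegative data.** Suppose $B\ge0$, $b\ge0$ and $u^{(0)}=0$. The residuals then stay nonnegative, so $0\le u^{(l)}\le x$ and $z^{(l)}\le a$. In this case (8) follows directly from (3) whenever $\|B\|_1\le\theta<1$, with $\chi=2/(\beta(1-\theta))$. The envelope is needed only when errors can grow.

**The matrix exponential.** The algorithm `gexpm` of [7] applies Gauss–Southwell, from zero, to the block system
$$v_0=b,\qquad v_j=Av_{j-1}/j\quad(1\le j\le N).$$
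It returns the sum $\hat x^{(l)}$ of the blocks of the iterate. The exact blocks sum to $T_N(A)b$, where $T_N$ is the degree-$N$ Taylor polynomial of the exponential.

**Corollary 7.** Let $A$ be any real matrix with $\|A\|_1\le t$, and let $q=\sum_{j=0}^N|A^jb|/j!$. For every $k\ge1$,
$$\|T_N(A)b-\hat x^{(l)}\|_1\le2e^{3t}\sigma_k(q)+e^t\|b\|_1\exp\Big(-\frac{l}{2e^{3t}(N+1)k}\Big).$$
If $A$ and $b$ are nonnegative, then $\sigma_k(q)\le\sigma_k(\exp(A)b)$.

*Proof.* Here $K$ is nilpotent and $\|K^j\|_1\le t^j/j!$. So $\chi\le2e^te^{2t}$ and $\Psi_0\le e^t\|b\|_1$. Keeping the same $k$ nodes in every block shows that $\sigma_{(N+1)k}(a)\le\sigma_k(q)$. Now apply Theorem 6. For nonnegative data, $0\le q\le\exp(A)b$. ∎

### 4.3 Convergence for Every Diagonally Dominant System

For $\theta\in(0,1)$, define
$$\alpha^*=\frac{\log(1/\theta)}{\log(\gamma\theta)}\quad\text{if }\gamma\theta>1,\qquad\alpha^*=\infty\quad\text{otherwise}.$$

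**Theorem 8.** Suppose $\|K\|_1\le\theta<1$. The following hold for every run and every $l\ge1$.

1. If $a$ is $(M,\alpha)$-localized and $\alpha\ne\alpha^*$, then
$$\|u^{(l)}-x\|_1\le\Psi_l\le C(\theta,\beta,\alpha)\,M\,l^{-\min(\alpha,\alpha^*)}.$$
2. If $a$ has at most $k$ non-zeros and $\alpha^*<\infty$, then
$$\|u^{(l)}-x\|_1\le\Psi_l\le C(\theta,\beta)\,\|a\|_1\,(k/l)^{\alpha^*}.$$

When $\alpha=\alpha^*$, the first part gives every smaller exponent. The theorem rests on the following inequality for the largest error that each coordinate ever carries.

**Lemma 9.** If $\|K\|_1\le\theta<1$, then for all $s\ge0$,
$$H_y(s)\le\sum_{j\ge0}\theta^jH_a(\gamma^js).$$

*Proof.* We claim that every coordinate satisfies
$$\theta E_v(s)-J_v(s)\le\theta\min(Y_v,\gamma s)-\min(Y_v,s)+\min(a_v,s). \tag{9}$$
Write the left side as $\theta(E_v-J_v)-(1-\theta)J_v$. If $v$ has grown, (9) follows from (5) and (6). If it has not, the last two terms of (9) cancel, and the last part of Lemma 5 applies because $s/\beta\le\gamma s$.

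The left sides of (9) have a nonnegative sum, since $\|KE\|_1\le\theta\|E\|_1$. Therefore
$$H_Y(s)\le H_a(s)+\theta H_Y(\gamma s).$$
Iterate this inequality. The remainder tends to zero because $H_Y\le\|Y\|_1$. Finally, $H_y\le H_Y$. ∎

**Proof of Theorem 8.** By (3) and Lemma 9,
$$\Psi_l\le\frac2{1-\theta}\sum_{j\ge0}\theta^jH_a(\gamma^j\tau_l). \tag{10}$$
Put $\nu^*=\log(1/\theta)/\log\gamma$, so that $\theta=\gamma^{-\nu^*}$. If $\alpha^*$ is finite, then $\nu^*=\alpha^*/(1+\alpha^*)<1$. Otherwise $\nu^*\ge1$.

First suppose $\alpha<\alpha^*$, so that $\nu=\alpha/(1+\alpha)<\nu^*$. Then $\theta\gamma^\nu<1$, and Lemma 1 turns (10) into
$$\Psi_l\le\frac{4M^{1-\nu}}{(1-\theta)(1-\theta\gamma^\nu)}\,\tau_l^\nu .$$
Lemma 2 gives the claim.

In both remaining cases, $H_a(s)\le2M\min\{1,(s/s_0)^\nu\}$ for some $\nu>\nu^*$. For $\alpha>\alpha^*$, take $s_0=M$ and $\nu=\alpha/(1+\alpha)$. For $k$-sparse $a\ne0$, take $M=\|a\|_1$, $s_0=M/k$ and $\nu=1$. With $t_j=\gamma^js/s_0$ and $s>0$,
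$$\sum_{j\ge0}\theta^jH_a(\gamma^js)\le2M\Big(\frac s{s_0}\Big)^{\nu^*}\sum_{j\ge0}\min\{t_j^{-\nu^*},\,t_j^{\nu-\nu^*}\}.$$
Splitting at $t_j=1$ bounds the last sum by $(1-\theta)^{-1}+(1-\gamma^{\nu^*-\nu})^{-1}$. So $\Psi_l\le C'M(\tau_l/s_0)^{\nu^*}$. Lemma 2, with exponent $\alpha^*$, gives $\Psi_l\le CM(M/s_0)^{\alpha^*}l^{-\alpha^*}$, as required. ∎

**Corollary 10.** Let $\phi_1,\dots,\phi_n$ be unit vectors in a real Hilbert space, with $\sum_{j\ne i}|\langle\phi_i,\phi_j\rangle|\le\theta<1$ for every $i$. Take $\beta=1$, and let $x$ be $(M,\alpha)$-localized with $\alpha<\alpha^*$. Then matching pursuit applied to $f=\sum_ix_i\phi_i$ leaves a remainder $f_l$ of norm $O(Ml^{-\alpha-1/2})$ after $l$ steps. The constant depends only on $\theta$ and $\alpha$.

*Proof.* Matching pursuit is Gauss–Southwell on the Gram system. The quantity $\|f_m\|^2=(x-u^{(m)})^Tr^{(m)}$ is nonincreasing and is at most $\Psi_m\tau_m$. By (3), some $m\in[l,2l)$ has $\tau_m\le\Psi_l/l$. Hence $\|f_{2l}\|\le\Psi_l/\sqrt l$, and Theorem 8 applies. ∎

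## 5 Networks on which Relaxation Saturates

We now show that the exponent in Theorem 8 cannot be improved. For $\alpha\le\alpha^*$ this is clear, because the error after $l$ steps is at least $\sigma_l(a)$. The next theorem covers the remaining range. Each fixed finite system eventually converges geometrically, so the graph must depend on the horizon. The initial error does not.

**Theorem 11.** Let $1/\gamma<\theta<1$ and $\alpha>\alpha^*$. There are integers $k,D$ and a constant $c>0$ with the following property. For every $L$, there are

- an unweighted digraph with all out-degrees equal to $D$, with column-stochastic walk matrix $P$, and
- a vector $\xi\ge0$ with $k$ non-zeros and $\|\xi\|_1=1$,

such that, for every $b$, relaxation on $(I-\theta P)x=b$ from $u^{(0)}=x-\xi$ satisfies
$$\|u^{(l)}-x\|_1\ge c\,l^{-\alpha}\qquad(1\le l\le L).$$
For $\beta=1$ this holds however ties are broken. For $\beta<1$ it holds for some admissible choice of coordinates. For $\beta=1$, the digraph may also be replaced by a weighted undirected graph.

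Taking $b=(I-\theta P)\xi$ gives a zero start and the $k$-sparse solution $x=\xi$. The proof constructs a pulse of error that the greedy rule drives through ever wider layers.

### 5.1 A Layered Network

Choose integers $D>D'\ge1$, and put $\mu=D/D'$ and $g=\theta/\mu$. We take $\mu$ slightly below $\gamma\theta$, so that $g$ is slightly above $1/\gamma$. In this way we can arrange that
$$\frac{\log(1/\theta)}{\log\mu}<\alpha,\qquad\frac g{1-g}>\beta,$$
and also that $g<0.7$ if $\beta=1$, and $g<1/2$ if $\beta<1$.

Take layers $V_0,\dots,V_T$ with sizes
$$n_0=\lceil D'+1/(\mu-1)\rceil,\qquad n_{j+1}=\lfloor\mu n_j\rfloor .$$
Since $n_{j+1}-\frac1{\mu-1}\ge\mu\big(n_j-\frac1{\mu-1}\big)$, we have $n_j\ge D'\mu^j$.

Number each layer from zero. Give vertex $i$ of $V_{j+1}$ incoming edges from vertices $iD',\dots,iD'+D'-1$ of $V_j$, reduced modulo $n_j$. Because $D'n_{j+1}\le Dn_j$, no out-degree exceeds $D$. Add a complete digraph $Z$ on $D+1$ new vertices, and raise every out-degree to $D$ with edges into $Z$.

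Two features of this graph matter. No edge leaves $Z$, so relaxing a vertex of $Z$ changes no error or residual in the layers. Also, $\theta P$ maps the constant vector $1$ on $V_j$ to a vector equal to $g$ on $V_{j+1}$ and to zero on the other layers.

### 5.2 A Traveling Pulse

Given positive numbers $\rho_0=1,\rho_1,\dots,\rho_{h-1}$, define
$$p_{-1}=0,\qquad p_j=\rho_j+gp_{j-1}\quad(0\le j<h),\qquad\rho_h=gp_{h-1}.$$
If $\rho_0=\dots=\rho_{h-1}=1$, then $\rho_h=G_h:=g+\dots+g^h$. This tends to $g/(1-g)>\beta$ as $h$ grows.

For $\beta<1$, keep these values and choose $h$ with $\beta\le G_h<1$.

For $\beta=1$, let $h$ be the least integer with $G_h>1$. Then $G_h=g(1+G_{h-1})\le2g$, so $gG_h<1$. A small perturbation of $\rho_1,\dots,\rho_{h-1}$ therefore gives
$$g\rho_h<\rho_0<\rho_1<\dots<\rho_h. \tag{11}$$

Say that the iteration is in *state $m$* if $x-u$ equals $g^mp_j$ on $V_{m+j}$ for $0\le j<h$, and vanishes on the other layers. The residual is $(I-\theta P)(x-u)$. In state $m$, it equals $g^m\rho_j$ on $V_{m+j}$ for $j<h$, equals $-g^m\rho_h$ on $V_{m+h}$, and vanishes on the other layers.

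**Lemma 12.** Suppose the iteration is in state $m$, with $m+h<T$. Relaxing every vertex of $V_{m+h}$, then every vertex of $V_{m+h-1}$, and so on down to $V_m$, produces state $m+1$. Apart from steps in $Z$, every run follows this schedule when $\beta=1$, and some admissible run follows it when $\beta<1$.

*Proof.* Each layer is relaxed before its predecessor. Its error therefore becomes $g$ times the error that its predecessor had in state $m$. This is state $m+1$.

Consider a moment at which $V_{m+j}$ is being processed. Its remaining vertices have residuals of magnitude $g^m\rho_j$, and the layers with smaller indices are unchanged. A vertex in a layer with a larger index had residual zero when it was relaxed in this round, or at the start of the round if it lies beyond $V_{m+h}$. Since then it has received at most one update from each of its $D'$ in-neighbors. Its residual thus has magnitude at most $g^{m+1}\max_i\rho_i$.

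For $\beta=1$, (11) shows that the remaining vertices of $V_{m+j}$ have strictly larger residual magnitude than all other layer vertices. The next step outside $Z$ must relax one of them.

For $\beta<1$, each scheduled residual has magnitude at least $\beta g^m$, and every layer residual has magnitude at most $g^m$. Before each scheduled step, repeatedly relax the largest residual in $Z$ while its magnitude exceeds $g^m$. These steps are admissible, and there are finitely many of them by (3). The scheduled step is then admissible too. ∎

**Proof of Theorem 11.** Start in state $0$, with zero error on $Z$. This initial error has $k=n_0+\dots+n_{h-1}$ non-zeros, and its norm does not depend on $L$. We normalize it at the end.

For $l\le L$, let $m=m(l)$ be the least positive integer with $\mu^m\ge l$. Take $T=m(L)+h$. Reaching state $m$ requires at least $n_{m-1+h}\ge\mu^m\ge l$ steps. So the first $l$ steps cover at most the part of the schedule that ends in state $m$.

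No step increases the 1-norm of the residual restricted to the layers. In state $m$, that norm is at least $n_mg^m\rho_0\ge\theta^m$. Since $m\le1+\log_\mu l$,
$$\|u^{(l)}-x\|_1\ge\tfrac12\|r^{(l)}\|_1\ge\tfrac12\theta^m\ge\tfrac\theta2\,l^{-\alpha}.$$
Dividing by the initial norm gives the constant $c$.

For the undirected statement, forget the orientations. Give weight $W^j$ to the edges that left $V_j$, and weight $W^{T+1}$ to the edges inside $Z$. The walk matrix $P_W$ tends to $P$ as $W\to\infty$. Suppose that for arbitrarily large $W$, some greedy run with initial error $\xi$ had error below $(c/2)l^{-\alpha}$ at some step $l\le L$. There are finitely many choices of $l$ and of the index sequence, so one choice recurs along a sequence $W\to\infty$. The greedy conditions are non-strict inequalities, so they survive in the limit. This gives a greedy run for $P$ that contradicts the bound just proved. Hence the theorem holds for all large $W$, with $c/2$ in place of $c$. ∎

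## 6 Conclusions & Future Work

On systems with $\|B\|_1\le\theta$, Gauss–Southwell attains every algebraic best $k$-term rate exactly when $\theta\le1/2$. Beyond that point, its worst-case exponent is capped at $\log(1/\theta)/\log(2\theta)$. The factorial weights in the Taylor system keep `gexpm` clear of this cap, and shrinkage removes the cap for every $\theta<1$.

**Symmetric matrices.** Our undirected examples have widely varying weighted degrees, so $P$ itself is not symmetric. Theorem 8 applies to symmetric $B$, but we do not know whether its exponent is sharp there.

**Damping.** Theorem 11 concerns full relaxation steps. It would be useful to know how the exponent changes under under-relaxation.

**Typical networks.** Our lower bound uses a designed graph, and we have run no experiments. Whether warm starts on real networks generate pulses like those of Section 5 remains open.

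## A Appendix – Proofs

**Proof of Lemma 1.** In the sum defining $H_a(s)$, bound the terms of the $k$ largest entries by $s$, and each other term by $|a_v|$. This proves the first claim. For the second, $k=0$ gives $H_a(s)\le M$. For $s>0$, the choice $k=\lfloor(M/s)^{1/(1+\alpha)}\rfloor$ makes both $ks$ and $M(k+1)^{-\alpha}$ at most $M(s/M)^\nu$. ∎

**Proof of Lemma 2.** The sequence $\Psi_m$ is nonincreasing, so we may assume that it is positive for $m\le l$. Put $c=\beta C^{-1/\nu}$. Since $1/\nu=1+1/\alpha$, the hypotheses give
$$\Psi_{m+1}\le\Psi_m\big(1-c\Psi_m^{1/\alpha}\big).$$
For $0\le t<1$ we have $(1-t)^{-1/\alpha}\ge1+t/\alpha$. Hence $\Psi_{m+1}^{-1/\alpha}\ge\Psi_m^{-1/\alpha}+c/\alpha$ for $m<l$. Summing gives $\Psi_l\le(\alpha/(cl))^\alpha$, which is the stated bound. ∎
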